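# How Much Does SoftSignSGD (S3) Accelerate? Exact Convex Exponents under Constant Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** SoftSignSGD (S3) modifies Adam with a $p$-th order denominator, tied averaging coefficients and a Nesterov step. We determine how much acceleration this design can give. We consider the last iterate, with exact gradients, a constant learning rate and momentum, and no denominator offset. The objectives are convex, diagonally smooth and of arbitrary dimension, and have a bounded sublevel set slightly above the initial loss. For every $1<p<\infty$, the worst-case error of optimally tuned S3 is $T^{-\kappa_p}$ up to logarithms, where

$$\kappa_p=\min\Big\{\frac{3p-2}{2p-1},\ \frac43,\ \frac{10p-4}{8p-5}\Big\}.$$

Thus every such $p$ beats $1/T$, none reaches $1/T^2$, and the best exponent is attained exactly for $2\le p\le4$. Without the Nesterov step and for $1<p\le2$, no constant tuning beats $1/T$ by more than logarithms. The lower bounds use dimension $O(T\log T)$ and no noise.

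**Index Terms:** Optimizer, Nesterov acceleration, lower bound, loss spike.

## I. Introduction

Adam [2] and its variants are often equipped with a Nesterov step in the hope of inheriting the $1/T^2$ rate of accelerated gradient descent [5]. Peng et al. [1] do so in S3. Their ablations attribute a pronounced gain to this step. They also report that a larger moment order $p$ permits a larger learning rate, and they use $p=3$. Their convergence theorem concerns noisy nonconvex problems, where the exponent $1/4$ does not distinguish these design choices.

We study smooth convex problems with exact gradients, where the choices do change the exponent. Two obstructions determine the answer. *First*, a coordinate whose past gradients are tiny can move quickly and then meet a steep region. This loss spike rules out large learning rates. *Second*, many small collisions of the same kind can sustain an oscillation. The oscillation inflates the denominators of the coordinates that need to make progress, which rules out the remaining learning rates.

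Under Assumptions 1–3 below, with constant hyperparameters, our contributions are as follows.

- We prove a last-iterate lower bound $\tilde\Omega(T^{-\kappa_p})$ for **every** learning rate and momentum.
- We prove a lower bound $\tilde\Omega(1/T)$ when the Nesterov step is removed and $1<p\le2$. This includes Adam with equal coefficients and without bias correction or offset.
- We give a tuning with which unmodified S3 attains $\tilde O(T^{-\kappa_p})$. The exponent is therefore exact, with transitions at $p=2$ and $p=4$.

## II. Related Work

**Adaptive Methods with Nesterov Momentum.** A $p$-th order denominator appears already in [2]. NAdam [3] and Adan [4] add Nesterov corrections to Adam. Kovalev [6] and Xie et al. [7] obtain accelerated convex rates for specially designed adaptive methods, under the diagonal smoothness used here. Yu et al. [8] accelerate a reformulation of Adam. These results concern other recursions and give no lower bound for S3. Our upper bound uses the known view of Nesterov's correction as additional damping [16].

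**Limits of Momentum.** Heavy-ball momentum can cycle [9] and cannot accelerate on smooth strongly convex functions with constant parameters [10]. Ma and Zhang [11] exclude $1/T^2$ for its predetermined schedules. Pasechnyuk-Vilensky and Takáč [12] identify a half-step extrapolation threshold for acceleration. None of these methods has an adaptive denominator. The wave in our Lemma 4 is inspired by the cycles of [10] and uses the classical device of fresh orthogonal directions [17]. Our construction must also start from zero state, handle coordinatewise denominators and overcome Nesterov's damping. We realize it by convex interpolation [13].

**Loss Spikes.** Small second-moment estimates are a recognized cause of spikes [14], [15]. We quantify their cost in convergence rate.

## III. Rethinking the Bounded Update of S3

Fix $1<p<\infty$, $\gamma>0$ and $\beta\in[0,1)$. Put $q=p/(p-1)$, $a=1-\beta$ and $\rho=\gamma a^{1/q}$. Starting from $M_0=S_0=0$, each coordinate follows

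$$M_t=\beta M_{t-1}+g_t,\qquad S_t=\beta S_{t-1}+|g_t|^p,\qquad x_{t+1}=x_t-\rho\,\frac{\beta M_t+g_t}{(\beta S_t+|g_t|^p)^{1/p}},\tag{1}$$

with $0/0=0$. This is Algorithm 1 of [1], whose momenta are $aM_t$ and $aS_t$. Write $B_t=S_t^{1/p}$. Removing the Nesterov step gives

$$x_{t+1}=x_t-\rho M_t/B_t.\tag{2}$$

Hölder's inequality bounds every step by $\gamma$, as in [1, Theorem 2]. For a confined trajectory a second bound is available.

**Theorem 1.** *Let $\beta\ge1/2$. If a coordinate of $x_1,\dots,x_t$ in (1) stays in an interval of length $R\ge\rho$, then in that coordinate*

$$\rho|M_t|/B_t+|x_{t+1}-x_t|\le C_p(\rho^qR)^{1/(q+1)}.$$

Informally, a coordinate needs room to gain speed. At the optimal tuning, the square of this speed determines the error.

## IV. Theoretical Convergence Analysis

**Assumption 1.** [Convexity and diagonal smoothness] *There are weights $L_j>0$ with $\sum_jL_j\le\Lambda$ such that, for all $x,y\in\mathbb R^d$,*

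$$0\le F(y)-F(x)-\langle\nabla F(x),y-x\rangle\le\tfrac12\textstyle\sum_jL_j(y_j-x_j)^2.$$

**Assumption 2.** [Bounded sublevel set] *The set $\{x:F(x)\le F(x_1)+\Delta\}$ has $\ell_\infty$-diameter at most $R$.*

**Assumption 3.** [Exact gradients] $g_t=\nabla F(x_t)$.

Write $F^*=\min F$. Constants, and the meaning of "large $T$", depend only on $p$.

**Theorem 2.** *Let $1<p<\infty$ and let $T$ be large. For all $\Lambda,R,\gamma>0$ and $\beta\in[0,1)$, there is a problem in dimension $O(T\log T)$ satisfying Assumptions 1–3 with $\Delta=\Lambda R^2/(T\log^3T)$ on which S3 has*

$$F(x_T)-F^*\ge\frac{\Lambda R^2}{T^{\kappa_p}\log^CT}.$$

**Theorem 3.** *For method (2) with $1<p\le2$, Theorem 2 holds with $\kappa_p$ replaced by $1$.*

**Theorem 4.** *Let $1<p<\infty$ and let $T$ be large. For a suitable constant $C$, set*

$$N=\frac{T}{C\log^2T},\qquad\beta=1-\frac1N,\qquad\gamma=R\,N^{\frac1q-\frac{\kappa_p(q+1)}{2q}}.$$

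*Under Assumptions 1–3 with $\Delta\ge\Lambda R^2T^{-\kappa_p}\log^5T$, in any dimension, S3 has*

$$F(x_T)-F^*\le\Lambda R^2T^{-\kappa_p}\log^5T.$$

**Remark 1 [Matching Bounds].** Assumption 2 weakens as $\Delta$ decreases. Hence the theorems apply to the same class whenever $T^{-\kappa_p}\log^5T\le\Delta/(\Lambda R^2)\le1/(T\log^3T)$. This range is nonempty for large $T$ because $\kappa_p>1$.

**Remark 2 [Choosing the Moment Order].** The learning rate in Theorem 4 is $RN^{-1/2}$ for $p\le2$ and $RN^{-(p+1)/(3p)}$ for $2\le p\le4$. It grows with $p$ on the latter range, in line with the observation in [1], but the exponent stays at $4/3$. Beyond $p=4$ the exponent decreases toward $5/4$.

## V. Conclusion and Discussion

The Nesterov step gives S3 a polynomial acceleration on this class, and no constant tuning or order $1<p<\infty$ improves the exponent beyond $4/3$. The choice $p=3$ lies in the optimal range. These are worst-case statements about the last iterate, with the dimension allowed to grow. We do not determine the rates in fixed dimension or with schedules, weight decay, iterate averaging or a denominator offset.

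## Appendix: Theoretical Proofs

The symbols $\lesssim$ and $\asymp$ hide constants depending only on $p$.

### A. Proof of Theorem 1

Let $U=|M_t|/B_t$. The step is at most $2\rho(U+1)$, so we may assume $U\ge8$. For $1\le k\le(U/4)^q$, Hölder's inequality gives

$$|M_t-\beta^kM_{t-k}|\le k^{1/q}B_t\le|M_t|/4,$$

where $M_s=0$ for $s\le0$. Thus $k<t$, and $M_{t-k}$ has the sign of $M_t$. Since $B_{t-k}\le\beta^{-k/p}B_t$, we also have $|M_{t-k}|\ge\frac34UB_{t-k}$. The steps at these times therefore share a direction and have length at least $\rho U/8$. Hence $\rho U^{q+1}\lesssim R$. ∎

### B. Auxiliary Lemmas

Set $(\theta,\kappa)=(1,\kappa_p)$ for S3 and $(\theta,\kappa)=(0,1)$ for method (2) with $p\le2$. Let $K=\log^2T$. Write $X\preceq Y$ if $X\le K^CY$, and $X\approx Y$ if this holds both ways. *Negligible* means $O(T^{-k})$ for every fixed $k$. All estimates are uniform in $\gamma,\beta$.

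Scaling $F$ preserves the iterates, and scaling $x$ rescales $\gamma$. It therefore suffices to construct, for every tuning, a problem with $\Lambda=O(\log T)$, $R$ a fixed constant, $\Delta\gtrsim1/(T\log T)$ and error $\succeq T^{-\kappa}$.

A *script* consists of gradients $g_t$, values $f_t$ and weights $L_j$. Feeding the gradients to the method from $x_1=0$ determines its path. Its *slack* is

$$\sigma(t,s)=f_s-f_t-\langle g_t,x_s-x_t\rangle-\sum_j\frac{(g_{s,j}-g_{t,j})^2}{2L_j},\qquad s,t\le T.$$

We call the last sum the *gradient cost*. Slacks add when scripts are placed on disjoint coordinates. Multiplying $(g,f,L)$ by a positive number multiplies the slack and preserves the path.

We use the interpolation theorem of [13], after rescaling coordinates: *finitely many triples $(x_t,g_t,f_t)$ are points, gradients and values of a function satisfying Assumption 1 with weights $L_j$ if and only if all their slacks are nonnegative.*

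**Lemma 1.** *Let a script have nonnegative slack and a path in $[-1,1]^d$. Suppose some $t$ has $\|g_t\|_1\le1/d$ and $f_t\ge f_1-1/d$. Suppose also that some $z\in[-1,1]^d$ satisfies $\langle g_s,z\rangle\ge\langle g_T,z\rangle=\epsilon$ for all $s$. Then the path is realized on a problem with $\Lambda=1+\sum L_j$, $R=14$, $\Delta=1/d$ and error at least $\epsilon$.*

**Proof.** Adding the triple $(x_T-z,g_T,f_T-\epsilon)$ preserves nonnegative slack. Interpolate and add $\frac1{2d}\sum_j(|x_j|-2)_+^2$, which vanishes at all the data points. With $X=\|x\|_\infty$, the tangent plane at $x_t$ gives

$$d\,(F(x)-f_1)\ge-2-X+\tfrac12(X-2)_+^2.$$

So $X\le7$ on the required sublevel set. ∎

Define

$$N=\min\{1/a,T\},\qquad n_0=\max\{1,\min\{N,\rho^{-q/(q+1)}\}\},\qquad v=\rho n_0^{1/q}.$$

From zero state, the $k$-th step under any constant nonzero gradient has length

$$\gamma(1-\beta^{k+\theta})^{1/q}\asymp\rho\min\{k,1/a\}^{1/q}.\tag{3}$$

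**Lemma 2 (Spike).** *There is a problem with $d\le2$, $\Lambda,R=O(1)$, $\Delta=1$ and error $\gtrsim\min\{v,1\}^2$.*

**Proof.** If $\beta=0$, take $\frac12(x+\min\{\gamma,1\}/2)^2$. The iterates alternate between $0$ and $-\gamma$.

Let $\beta>0$. Starting from $(z_1,g_1)=(0,1)$, we build a scalar run with distinct positions in which all chords between the points $(z_t,g_t)$ have slopes in $(1/2,2)$. At each time $t\ge2$, the admissible $g_t$ form a nonempty open interval. The next step has the form $(c_1+c_2g_t)/(c_3+c_4|g_t|^p)^{1/p}$, with $c_2\ne0$ and $c_3,c_4>0$. Its denominator is strictly convex, so it takes each value at most twice. We can therefore avoid all earlier positions.

Let $\phi'$ interpolate these points linearly. The data of $\phi(z)-z^2/8$, with weight $4$, have strictly positive slack for $s\ne t$. Append a coordinate $x$ of weight $1$, with gradient $-\delta$ during the $\lceil n_0/2\rceil$ steps before $T$ and zero otherwise. Its path is independent of $\delta$, so the slack stays nonnegative for small $\delta>0$. Interpolate by $H$ and put

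$$F(z,x)=H(z,x)+z^2/8+\tfrac12(|x|-x_{T-1})_+^2.$$

The method follows the constructed path. By (3), $x_{T-1}=O(1)$ and $x_T-x_{T-1}\gtrsim v$. The first fact and the tangent plane of $H$ at the origin bound the sublevel set. The second gives $\partial_xF\gtrsim v$ at time $T$, so smoothness gives error $\gtrsim v^2$. ∎

If $v<1/T$, then $n_0=N$, and (3) shows that the constant scalar gradient $1$ satisfies Lemma 1 with $\epsilon=1$. Together with Lemma 2, this lets us assume from now on that

$$1/T\le v\le T^{-\kappa/2}K^{-C_0},\qquad\text{and hence}\qquad n_0=\min\{N,1/v\},\tag{4}$$

where $C_0$ is a large constant.

For a pair of coordinates $x^\pm$, write $y=(x^++x^-)/2$ and $w=(x^+-x^-)/2$. The gradients $(\epsilon\pm\psi)/2$ have slope $\epsilon$ in $y$ and slope $\psi$ in $w$. We omit the factor $1/2$ when computing $M$ and $S$.

**Lemma 3 (Short memory).** *Under (4), if $N<K^{10}$, some script with $d=3$ and bounded weights satisfies Lemma 1 with $\epsilon\approx1/T$.*

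**Proof.** Here $v=\gamma$ and $a>K^{-10}$. Give a pair with unit weights the slopes $\psi_t=(-1)^tG$ and $\epsilon=G/(K^{11}\gamma T)$, where $G=\gamma K^{-C}$.

After $t_1=\lceil K/a\rceil$ steps, the updates are 2-periodic up to negligible errors, and the two coordinates are one step out of phase. Divided by $\gamma$, the two updates are $\pm\bar u+O(\epsilon/G)$, where $\bar u=a(1+2\theta\beta)/(1+\beta)$. Since $\epsilon/G=o(a)$, the variable $w$ alternates, up to negligible errors, between two points at distance $\asymp\gamma a$. It is at the higher point when $\psi_t=G$. The total movement of $y$ is $o(1)$.

Let $\phi$ be the Huber function with curvature $1$ and slopes $\pm G$, centered between these points. Put $f_t=\epsilon y_t+\phi(w_t)$. The slack is nonnegative for $s,t>t_1$, and is at least $-O(G\gamma t_1)$ otherwise.

Append a coordinate with gradient $\zeta(t_1+1-t)_+$, where $\zeta=\rho/t_1$. It moves monotonically, by $o(1)$ in total, and its first $t_1$ steps have length at least $\zeta$. Its data thus come from a convex 1-smooth function. With weight $2$, its slack is nonnegative, and is at least $\zeta^2/4$ when $s\ne t$ and $\min\{s,t\}\le t_1$. This covers the deficit if $C$ is large. Apply Lemma 1 with $z=(1,1,0)$. ∎

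The next lemma supplies slack that other coordinates can spend.

**Lemma 4 (Sustained wave).** *Assume (4), $N\ge K^{10}$ and $n_0/(2K)\le W\le N$. Let $I=[W,2W]$, or let $W>N/2$ and $I=[W,T]$. Put $v_W=v$ if $\theta=1$ and $v_W=\rho W^{1/q}$ if $\theta=0$. There is a script with $O(T)$ coordinates, total weight at most $1$, $g_1=0$ and a path in the unit cube. Its slack has negligible negative part, and*

$$\sigma(t,s)\succeq\frac{v_W^2}{W}\min\{|s-t|^2,W\}\qquad\text{if }s\in I\text{ or }t\in I.\tag{5}$$

**Proof.** *Step 1: Construction.* Set

$$n=\frac W{4K},\qquad\tau=\Big\lfloor\frac{\sqrt W}K\Big\rfloor,\qquad A_t=e^{-\operatorname{dist}(t,I)/n}.$$

Then $\tau^2=o(n)$ and $a\le1/n$. Let $\mu_k=\tau\sin^2(\pi k/\tau)$ for $0\le k\le\tau$, and $\mu_k=0$ otherwise. Put $\psi_k=\mu_k-\beta\mu_{k-1}$. We have $|\psi_k|\lesssim1$ and $|\psi_{k+1}-\psi_k|\lesssim1/\tau$.

Use $\tau$ groups of $D$ coordinates, where $D$ is a sufficiently large power of two of order $T/\tau$. At every time $i$ within $W/4$ of $I$, start a *bump* in group $i\bmod\tau$. It uses a previously unused row $H_i$ of that group's Hadamard matrix, with a sign chosen later, and has gradient $A_i\psi_{t-i}H_i/(\tau D)$ at time $t$.

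Omit the factor $1/(\tau D)$ when computing $M$ and $S$. A bump has momentum $A_i\mu_{t-i}H_i$ and leaves none behind. All coordinates of a group have the same $S_t$. The group's position is therefore $\sum_iX_t^iH_i$, where $X^i$ changes only during bump $i$.

Call $t$ *inner* if $\operatorname{dist}(t,I)\le W/8$. At other times the gradient is negligible. Define

$$\bar S_t=\Big(\frac1\tau\sum_k|\psi_k|^p\Big)\sum_{i\le t}\beta^{t-i}A_i^p,$$

where $i$ ranges over starting times. Within $\tau$ of an inner time, $nA_t^p\lesssim\bar S_t\lesssim W$. Comparing sums bump by bump shows that every group has $S_t=\bar S_t(1+O(\tau/n))$ there. Both $A_t$ and $\bar S_t$ change by a relative $O(1/n)$ per step.

Put $h_t=\rho\bar S_t^{-1/p}A_t^2$ at inner times and $h_t=0$ otherwise. With $h=\rho W^{-1/p}$, we have $hA_t^2\lesssim h_t\preceq hA_t$ at inner times. In Steps 2 and 3 we suppress negligible errors.

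*Step 2: Slack of the wave.* Write $r=s-t\ne0$ and $\bar r=\min\{|r|,\tau\}$. Define

$$\Omega(r)=\frac1{2\tau}\sum_k(\mu_{k+r}-\mu_k)^2.$$

This function is even. It is nondecreasing in $|r|$, because the level sets of $\mu$ are concentric intervals. Directly, $\Omega(r)\asymp\bar r^2$ and $|\Omega(r)-\Omega(r-1)|\lesssim\bar r$.

By orthogonality, only the bumps active at $t$ contribute to $\langle g_t,x_s-x_t\rangle$. Freeze their amplitudes and denominators at time $t$, and replace $\beta$ by $1$. The error is $O(h_t\bar r\tau^2/n)=o(h_t\bar r)$. With $\nu_k=\mu_k+\theta(\mu_k-\mu_{k-1})$, summation by parts turns the frozen expression into $\frac{h_t}\tau\sum_k\mu_k(\nu_{k+r}-\nu_k)$. Hence

$$-\langle g_t,x_s-x_t\rangle=h_t\big[\Omega(r)+\theta\big(\Omega(r)-\Omega(r-1)+\Omega(1)\big)+o(\bar r)\big].\tag{6}$$

This is at least $h_t(c\bar r^2-C\theta\bar r\mathbf 1_{r<0})$.

Set $f_t=c_1h_t\tau^2$ for a small constant $c_1$, and spread the total weight $K/(h\tau^2)$ equally over the coordinates. For $|r|\le\tau$, both $|f_s-f_t|$ and the gradient cost are $o(h_tr^2)$. For $|r|>\tau$, the gradient cost is $o(f_s+f_t)$. Consequently, for some constant $r_0$,

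$$\sigma(t,s)\ge c(h_t+h_s)\bar r^2-C\theta h_t\mathbf 1_{-r_0\le r<0}.\tag{7}$$

*Step 3: Removing the deficit when $\theta=1$.* Let $\ell=\lfloor n_0/K^5\rfloor$, so $\ell\to\infty$ and $\ell=o(\tau^2)$. Let $v'\approx v$ be the step length (3) for $k=\ell$. For each inner time $t$, put $\Gamma_t=C_1h_t/v'$ and add a coordinate, called a *runner*, with these gradients:

- $-e^{-K}\Gamma_t$ at times $t-\ell,\dots,t-1$;
- $\Gamma_t$ at time $t$;
- at time $t+1$, the value that resets its momentum to zero.

It arrives at time $t$ with speed $v'$, makes two steps of length $O(\rho)=o(v')$, and stops. Its range is $O(\ell v')=o(1)$.

If more than $\lceil K^2/a\rceil$ runners are needed, reuse that many cyclically, reflecting each successive run. The old $S$ has decayed by at least $e^{-K^2/2}$, whereas the new gradients have size at least $e^{-O(K)}$. Thus all runs agree up to reflection and negligible errors, and the range is still $O(\ell v')$. The number of runners is $O(T)$ and also $\preceq W$.

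At time $t$ only two runners matter. Up to reflection, their gradients are $\Gamma_t$ and $-(1+o(1))\Gamma_t$. Their contribution to $-\langle g_t,x_s-x_t\rangle$ is:

- $\Gamma_tv'[-r+(r+1)+o(1)]=(C_1+o(1))h_t$ for bounded $r<0$;
- $o(h_t)$ for bounded $r>0$;
- $O(C_1h_t\min\{|r|,\ell\})$ for every $r$.

Choose $C_1$ to cover the deficit in (7). Beyond a constant lag, the third bound is absorbed by the first term of (7), since $\ell=o(\tau^2)$. Give each runner weight $K\max_th_t/v'^2$. Their gradient cost is $o(h_t+h_s)$.

For both values of $\theta$, we now have $\sigma(t,s)\gtrsim(h_t+h_s)\bar r^2$, with total weight $\preceq hW/v_W^2$. Dividing by that weight gives (5).

*Step 4: Staying in the cube.* The $l$-th bump of a group satisfies $\max_t|X_t^i|\lesssim\rho\tau^2\min\{l\tau,n\}^{-1/p}$. For $l=1$ this follows from Hölder's inequality, and for $l>1$ from the contribution of earlier bumps to $S$. In each group, therefore,

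$$\sum_i\max_t|X_t^i|^2\lesssim\big(\rho^2\tau^{2+2/q}+\rho^2T\tau^3n^{-2/p}\big)\log T.\tag{8}$$

The first term in parentheses is at most $K^{-2}$, because $\tau\le n_0/K$ and $n_0v\le1$. The second is $\preceq v^2T(W/n_0)^{2/q}W^{-1/2}$. If $W\le n_0$, this expression is at most $v^2T$. Otherwise $n_0=1/v$, and it is at most $v^{2+2/q}T^{\max\{1,\,1/2+2/q\}}$.

Now $\kappa(1+1/q)\ge\max\{1,1/2+2/q\}$, since $\kappa\ge1$ always and $\kappa\ge5/4$ when $q<2$. Taking $C_0$ large in (4) makes (8) $o(1/\log T)$. The coefficients $X_t^i$ do not depend on the signs of the rows. Hoeffding's inequality and a union bound over $O(T^2)$ coordinate–time pairs give signs that keep the path in the unit cube. ∎

### C. Proof of Theorems 2 and 3

By Lemmas 1–3, we may assume (4) and $N\ge K^{10}$. Set $\epsilon=T^{-\kappa}$. We construct pairs with slope $\epsilon$ in $y$ whose descent is slowed by oscillations in $w$.

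**Step 1: Schedule.** Choose powers of two $n_1\in(n_0/(2K),n_0/K]$ and $N_*\in(N/2,N]$. Use $N_*$ pairs with unit weights, and multiply each pair's script by $1/N_*$.

During the first $n_1$ steps, $\psi=0$. Then use consecutive windows $i=0,1,\dots$ with lengths and target denominators

$$W_i=\min\{2^in_1,N_*\},\qquad b_i=\epsilon\min\{4^in_1^{1/p},K\rho NT\}.$$

These satisfy

$$\epsilon W_i^{1/p}\le b_i\preceq\rho NT^{1-\kappa}(W_i/N)^2.\tag{9}$$

The lower bound uses $vT\ge1$. The upper bound is immediate if $n_0=N$ or $W_i=N_*$. Otherwise $4^in_1^{1/p}\approx\rho W_i^2$.

In window $i$, each pair receives a block of $m$ active steps, divided into bumps of length $\tau$ and amplitude $G=b_im^{-1/p}\ge\epsilon$. Outside its block, $\psi=0$. Choose the powers of two $m,\tau$ as follows.

| Case | Condition | $m$ | $\tau$ |
|---|---|---|---|
| (a) | $p\le2$ | $W_i/2$ | $m\le\tau^2\le2m$ |
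| (b) | $2<p\le4$, or $p>4$ and $b_i\le\rho n_1$ | $n_1/2$ | $m\le\tau^2\le2m$ |
| (c) | $p>4$ and $b_i>\rho n_1$ | $\asymp n_1^{2/(3q+2)}$ | $m$ |

In all cases $\tau\le m\le\tau^2\le W_i$ and $\tau\to\infty$. Divide the middle half of the window into blocks of length $m$ and distribute the pairs evenly among them. At any time, a fraction at most $2m/W_i$ of the pairs is active.

Put $A=\rho\tau^2m^{-1/p}$, and let $A_*$ be its maximum over the windows. We claim

$$\epsilon^2W_i\preceq mG^2,\qquad GA\preceq v_{W_i}^2,\qquad\frac m{\tau^2}G(G+A_*)\preceq v_{W_i}^2.\tag{10}$$

We use $N/n_0\le T^{1-\kappa/2}$, which follows from (4).

*Case (a).* The first inequality follows from $G\ge\epsilon$. With $\bar\gamma=\rho N^{1/q}$, we have $A_*\asymp\bar\gamma$ and $G\preceq\bar\gamma T^{1-\kappa}(W_i/N)^{1+1/q}$. This proves the other two inequalities for $\theta=0$. For $\theta=1$, use

$$\bar\gamma^2T^{1-\kappa}\le v^2T^{(2-\kappa)/q+1-\kappa}=v^2,\qquad\kappa=\frac{q+2}{q+1}.$$

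*Case (b).* Here $b_i\preceq\rho n_1$; for $p\le4$ this follows from (9) and $\kappa=4/3$. Thus $G\preceq v$ and $A\approx v$. According to which term defines $b_i$, the ratio $mG^2/\epsilon^2$ is $\approx16^in_1$ or $\approx(vT)^2N^2/n_1$. Both are $\succeq W_i$.

*Case (c).* Here $q<4/3$ and $\kappa=2(3q+2)/(3q+5)$. We have $NT^{1-\kappa}\le n_0^{6/(3q+2)}$. Indeed, either $n_0=N$, or $n_0\ge T^{\kappa/2}$ and we use $3\kappa/(3q+2)=2-\kappa$. So $b_i\preceq\rho m^3$, which gives $G\preceq v\sqrt m$. Also $A\approx v/\sqrt m$.

By (9), this case occurs only if $n_0\preceq NT^{1-\kappa}\le T^{3/4}$. In particular $n_0=1/v$, and

$$mG^2\ge b_i^2\succeq n_0^{-2/q}\succeq T^{-3/2}\ge\epsilon^2W_i.$$

Cases (b) and (c) together give $A_*\preceq v$ for $p>2$, which completes (10). In every case $A_*\le T^{-c}$ for some $c>0$.

**Step 2: Bumps that preserve symmetry.** We want the two coordinates of a pair to have equal $M$ and equal $S$ after every bump.

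Fix a smooth function $\Psi_0$ supported inside $(0,1)$, odd about $1/2$, with maximum $5$. Fix smooth $\Psi_1,\Psi_2\ge0$ of integral $1$, supported where $2<\Psi_0<3$ and $4<\Psi_0<5$, respectively. Put

$$\Psi=\Psi_0+\alpha_1\Psi_1+\alpha_2\Psi_2,\qquad\xi_k=(k-\tfrac12)/\tau,\qquad\psi_k=G\Psi(\xi_k).$$

Let $e=\epsilon/G\le1$ and $\chi(z)=(|z+e|^p-|z-e|^p)/(2e)$. The required equations are

$$\frac1\tau\sum_{k=1}^\tau\beta^{\tau-k}\Psi(\xi_k)=0,\qquad\frac1\tau\sum_{k=1}^\tau\beta^{\tau-k}\chi(\Psi(\xi_k))=0.$$

At $\alpha=0$ both left sides are $O(a\tau)$, because $\chi$ is odd. If $p=2$, the equations are equivalent and linear. Otherwise $|\chi''|\asymp1$ on $[3/2,6]$, uniformly in $e$, so the Jacobian in $\alpha$ is uniformly invertible. The inverse function theorem gives a solution with $\alpha=O(a\tau)=O(1/\tau)$.

**Step 3: Motion.** Throughout window $i$, every coordinate has $S\gtrsim b_i^p$. For $i=0$ this comes from the initial phase. For $i>0$ it comes from the preceding window, since $b_i\le4b_{i-1}$ and $aW_i\le1$.

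At step $k$ of a bump, write the two update numerators as $\bar M\pm\tilde M$ and the denominators as $D_\pm$. Then

$$\begin{aligned}
y_{k+1}-y_k&=-\tfrac\rho2\big[\bar M(D_+^{-1}+D_-^{-1})+\tilde M(D_+^{-1}-D_-^{-1})\big],\\
w_{k+1}-w_k&=-\tfrac\rho2\big[\tilde M(D_+^{-1}+D_-^{-1})+\bar M(D_+^{-1}-D_-^{-1})\big].
\end{aligned}$$

Here $\bar M\asymp\epsilon W_i$. During the bump, $\bar M$ and $D_\pm$ stay comparable to their initial values and vary by a relative $O(\tau/m)$. Since $a\tau^2\le1$,

$$\tilde M=G(I_k+O(1)),\qquad D_+^p-D_-^p=2\epsilon G^{p-1}(J_k+O(1)).$$

The sequences $I_k,J_k$ are the partial sums of $\Psi_0(\xi_l)$ and $\chi(\Psi_0(\xi_l))$, with the last term halved. Both are $O(\tau)$ and symmetric under $k\mapsto\tau+1-k$.

In the formula for $y$, the second term is $O(\tau^2/(mW_i))=o(1)$ times the first. Thus, inside or outside a bump, $y$ decreases by at least $T^{-C}$ and at most $O(\rho\epsilon W_i/b_i)$ per step. The target $b_i$ reaches its cap after $O(\log T)$ windows. Including the initial phase, the total movement of $y$ is

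$$O\big(\rho n_1^{1+1/q}\log T+1/K\big)=o(1).$$

By the first inequality in (10), $|w_{k+1}-w_k|\preceq A/\tau$. Moreover, these increments equal a symmetric sequence plus errors $\preceq(A/\tau)(\tau/m+1/\tau)\lesssim A/m$. The sequence $\psi_k$ is antisymmetric up to $O(G/\tau)$. Therefore

$$\varpi:=\frac1\tau\sum_k\psi_k(w_{k+1}-w_k)\qquad\text{satisfies}\qquad|\varpi|\preceq GA/m.\tag{11}$$

Reversing the sign of a bump reverses its displacement in $w$. Choose each sign so that this displacement points toward zero. Then $|w|\preceq A_*$ at all times, and the path stays in $[-1/2,1/2]$ in every coordinate.

**Step 4: Slack.** For each bump, define a sequence $\varphi$ that vanishes outside it and has increments $\psi_k(w_{k+1}-w_k)-\varpi$ inside it. Give a pair the values $f_t=\epsilon y_t+\sum_{\rm bumps}\varphi_t$.

Extend each bump's $\psi$ by zero. The pair's slack is at least the sum over its bumps of

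$$\varphi_s-\varphi_t-\psi_t(w_s-w_t)-(\psi_s-\psi_t)^2.$$

This expression vanishes unless $s$ or $t$ lies in the bump. For $|s-t|\le\tau$, (11) and $|\psi_{k+1}-\psi_k|\lesssim G/\tau$ show that its absolute value is $\preceq(GA/m+G^2/\tau^2)(s-t)^2$. For larger lags it is $\preceq G(G+A_*)$.

Average over the pairs and use (10). Window $i$ contributes only if it contains $s$ or $t$, and its deficit is

$$\preceq\frac{v_{W_i}^2}{W_i}\min\{|s-t|^2,W_i\}.$$

Append a script from Lemma 4 for each window with $W_i<N_*$, and one for $[N_*,T]$. There are $O(\log T)$ of these. Multiply the pairs' script by $K^{-C}$ with $C$ large. By (5), the total slack is at least $T^{-C'}$ whenever $s\ne t$ and $\max\{s,t\}>n_1$. Its negative part is negligible otherwise.

Finally, add $\delta(T-t)$ to the slope in the average $\bar y$ of the variables $y$. Here $\delta=T^{-k}$ for a large constant $k$. All denominators of the pairs are at least an inverse power of $T$, so the path changes by at most $T^C\delta$, with $C$ independent of $k$. In particular $\bar y$ still decreases by an inverse power of $T$ per step.

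Evaluate the linear part of $f_t$ on the new path, and integrate the added slope against $\bar y$ by the trapezoid rule. For every $s\ne t$, this adds slack at least $\delta T^{-C}$, net of its gradient cost. That covers the negligible deficits. The terms $\psi_t(w_s-w_t)$ change by at most $T^C\delta$, and only for $t>n_1$, where the existing slack absorbs the change.

The final script has nonnegative slack, dimension $O(T\log T)$ and total weight $O(\log T)$. Also $\|g_1\|_1\le\epsilon K^{-C}+\delta T\le1/d$. Apply Lemma 1 with $z=1$ on the pairs and $z=0$ elsewhere. The error is at least $T^{-\kappa}K^{-C}$. ∎

### D. Proof of Theorem 4

Write $\kappa=\kappa_p$ and put a minimizer at the origin. Now $N=1/a$ and $\rho=RN^{-\kappa(q+1)/(2q)}$. Set

$$V=RN^{-\kappa/2},\qquad\mathcal E=\Lambda V^2(1+aT)=o(\Lambda R^2T^{-\kappa}\log^5T).$$

For a coordinate with weight $L$, define

$$\lambda_t=\frac\rho{B_t},\qquad r_t=\frac{|g_t|^p}{S_t},\qquad z_t=(1+r_t)^{1/p},\qquad Q_t=\frac{\lambda_tM_t^2}{2(2-z_t)},$$

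$$d_t=\frac{(g_t-g_{t-1})^2}L+\lambda_t\big[g_t^2+(a+r_t)M_t^2\big],\qquad g_0=0.$$

Terms containing $\lambda_t$ are zero if $S_t=0$. Note that $Q_t\asymp\lambda_tM_t^2$. Summing over coordinates, put $E_t=F(x_t)-F^*+\sum_jQ_t$ and $\mathcal D_t=\sum_jd_t$.

We have $r_tB_t/p\le B_t-\beta^{1/p}B_{t-1}\le r_tB_t$. Telescoping $\min\{B_t,H\}$ gives, for every $H>0$,

$$\sum_{t\le T+1:\ B_t\le H}r_tB_t\lesssim H(1+aT).\tag{12}$$

**Step 1: Energy.** Suppose $\|x_k\|_\infty\le2R$ for $k\le t$. Theorem 1 bounds $\lambda_t|M_t|$ and the step by $O(V)$. Smooth convexity bounds $E_{t+1}-E_t$ by the sum over coordinates of

$$Y_t-\frac{(g_{t+1}-g_t)^2}{2L},\qquad Y_t:=g_{t+1}(x_{t+1}-x_t)+Q_{t+1}-Q_t.$$

Concavity gives $2-z_{t+1}\ge(1-r_{t+1})^{1/p}$. So, when $S_t>0$,

$$\lambda_{t+1}/(2-z_{t+1})\le\beta^{-1/p}\lambda_t.\tag{13}$$

Substituting (13) bounds $Y_t/\lambda_t$ by a quadratic form in $M=\beta M_t$, $g_t$ and $g_{t+1}$. For $a=0$, $g_{t+1}=g_t=g$ and $z=z_t$, this form is

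$$\frac{z-1}zMg-\frac{2-z}{2z}g^2-\frac{z-1}{2(2-z)}M^2.$$

The squared cross coefficient, divided by four times the product of the diagonal coefficients, equals $(z-1)/z\le1/2$. The form is thus at most $-c(g^2+r_tM^2)$.

Restoring $a>0$ lowers the coefficient of $M^2$ by at least $a/2$ and changes the others by $O(a)$. Writing $g_{t+1}=g+D$ adds $O((a+r_t)|MD|+|gD|+D^2)$. Since $a$ is small, Young's inequality gives

$$Y_t\le-c\lambda_t\big[g_t^2+(a+r_t)M_t^2\big]+C\lambda_t(g_{t+1}-g_t)^2.\tag{14}$$

Let $H=C'L\rho$ with $C'$ large. We control the last term in three cases, spending at most half of the available $(g_{t+1}-g_t)^2/(2L)$.

1. If $B_t\ge H$, it is absorbed directly.

2. If $B_t<H$ and $S_{t+1}\le2S_t$, it is $O(\lambda_tg_t^2+\lambda_{t+1}g_{t+1}^2)$. We have $\lambda g^2=\rho Br^{2/p}\le\rho N^{1/q}B(a+r)$. By (12) and $\rho^2N^{1/q}\le V^2$, these errors sum to $O(LV^2(1+aT))$.

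3. Suppose $B_t<H$ and $S_{t+1}>2S_t$, allowing $S_t=0$. Then $|g_{t+1}|\ge B_t$ and $r_{t+1}\ge1/2$. Expand $Q_{t+1}$, use (13) on the terms containing $M_t$, and use $\lambda_{t+1}|g_{t+1}|\le\rho$ on the remaining term. The speed bound gives (14) with error $CV|g_{t+1}|$. For $B_{t+1}\le2H$, these errors sum to $O(VH(1+aT))$ by (12). Otherwise $B$ crosses from below $H$ to above $2H$, which happens $O(1+aT)$ times. Young's inequality and $|g_t|\le H$ leave an error $O(LV^2)$ for each crossing.

Consequently,

$$E_{t+1}-E_t\le-c\sum_j\Big(\frac{(g_{t+1}-g_t)^2}{L_j}+\lambda_t\big[g_t^2+(a+r_t)M_t^2\big]\Big)+e_t,\tag{15}$$

where $e_t\ge0$ and $\sum_te_t\lesssim\mathcal E$.

Since $\sum_jg_{1,j}^2/L_j\le2(F(x_1)-F^*)$, we have $E_1\le2(F(x_1)-F^*)+C\Lambda\rho^2$. Thus $F(x_{t+1})-F^*\le2(F(x_1)-F^*+\Delta)$. By convexity, $x_{t+1}/2$ lies in the sublevel set of Assumption 2, so $\|x_{t+1}\|_\infty\le2R$. Induction justifies (15) for all $t\le T$.

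Let $\zeta=c_2/\log T$, $\omega_t=(1-\zeta a)^{T-t}$ and $\langle X\rangle=\sum_{t\le T}\omega_tX_t$. Summing (15) with these weights, once up to $T-1$ and once up to $T$, gives

$$E_T+\langle\mathcal D\rangle\lesssim Z:=\zeta a\langle E\rangle+\omega_1E_1+\mathcal E.\tag{16}$$

**Step 2: Growth of a denominator costs energy.** For each coordinate let $P_t=a^2R^2B_t/\rho$. From $P_t\le(1-a/p)P_{t-1}+r_tP_t$ we obtain

$$P_T+a\langle P\rangle\lesssim\langle rP\rangle.\tag{17}$$

We claim that

$$\langle rP\rangle\lesssim\langle d\rangle\log T+LV^2(1+aT).\tag{18}$$

For $p\le2$, we have $\rho^2=R^2a^{3-2/p}$. Splitting at $r_t=c_3a$ gives $r_tP_t\le c_3aP_t+C\lambda_tg_t^2$. For small $c_3$, (17) absorbs the first term and proves (18).

For $p>2$, put $n=N^{2-\kappa}$ and $\nu=\min\{1-2/p,\,2/(3q)\}$. The identity $\kappa(1+1/q+\nu)=2(1+\nu)$ says that $P_t=n^\nu\rho B_t$. Times with $B_t\le L\rho n$ contribute $O(LV^2(1+aT))$ by (12). Times with $r_t\le1/n$ satisfy $r_tP_t\le\lambda_tg_t^2$.

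At any other time, let $m=1/r_t\in[1,n]$. Let $\ell$ be the least power of two that is at least $\min\{C_2m,(mn)^{1/4}\}$, and consider the times $k\in[t-\ell,t]$. Note that $a\ell\le1$. Set $g_k=d_k=0$ for $k\le0$.

If some $g_k$ differs from $g_t$ by more than $|g_t|/2$, Cauchy–Schwarz gives

$$\sum_kd_k\ge\frac{g_t^2}{4L\ell}\ge\frac{n\lambda_tg_t^2}{4\ell}.$$

Otherwise $S_t\gtrsim\ell|g_t|^p$. For large $C_2$ this forces $\ell<C_2m$, and so $\ell^4\ge mn$. The increments $\beta^{-k}g_k$ of $\beta^{-k}M_k$ have one sign and comparable sizes. Hence $|M_k|\gtrsim\ell|g_t|$ for a constant fraction of these times. Since $B_k\lesssim B_t$, we also have $\lambda_kr_k\gtrsim\lambda_t/m$. Therefore

$$\sum_kd_k\gtrsim\lambda_tg_t^2\ell^3/m\ge n\lambda_tg_t^2/\ell.$$

In both cases, using $\lambda_tg_t^2=\rho B_tm^{-2/p}$,

$$r_tP_t\lesssim n^{\nu-1}\min\{m^2,\sqrt{mn}\}\,m^{2/p-1}\cdot\frac1\ell\sum_{k=t-\ell}^td_k.$$

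The prefactor is maximal at $m=n^{1/3}$ or $m=n$. Its values there are $n^{\nu-2/(3q)}$ and $n^{\nu-1+2/p}$, both at most $1$. There are $O(\log T)$ possible values of $\ell$, and the weights $\omega_k$ are comparable within each interval. Summing proves (18).

**Step 3: Convexity.** Write $\delta_t=x_{t+1}-x_t=-\eta_t(\beta M_t+g_t)$, where $1/\eta_t=(\beta S_t+|g_t|^p)^{1/p}/\rho$. The identity $g_t=a(\beta M_t+g_t)+\beta^2(M_t-M_{t-1})$ gives

$$ag_tx_t=\frac{a^2}{2\eta_t}(x_t^2-x_{t+1}^2)+a\beta^2(M_tx_{t+1}-M_{t-1}x_t)+\frac{a^2\delta_t^2}{2\eta_t}-a\beta^2M_t\delta_t.$$

The last two terms are $O(d_t)$. Since $a^2R^2/\eta_t=P_t(1+O(a+r_t))$, summation by parts bounds the weighted sum of the first term by $O(\langle(a+r)P\rangle)$. Since $aR|M_t|\lesssim Q_t+P_t$, it bounds that of the second by $O(Q_T+P_T+a\langle Q+P\rangle)$.

Now use $F(x_t)-F^*\le\langle g_t,x_t\rangle$, $aQ_t\lesssim d_t$ and (16)–(18). They give

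$$a\langle E\rangle\le CZ\log T,$$

with $C$ independent of $c_2$. Choosing $c_2\le1/(2C)$ yields $Z\le2(\omega_1E_1+\mathcal E)$. Finally, $E_1\lesssim\Lambda R^2$, and a large constant in the definition of $N$ makes $\omega_1\le T^{-2}$. Hence $F(x_T)-F^*\le E_T\lesssim\mathcal E$. ∎
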